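\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{\bf Cauchy limits for feature distributions in\\ scale-invariant images with occlusion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The dead leaves model with an inverse-cube size law reproduces the heavy-tailed wavelet histograms of natural images, but its exact solution is practical for only about a dozen pixels. For densely sampled features, an argument about random sums has suggested a Laplace distribution. Here we determine what those sums converge to, for uniformly colored objects with regular boundaries and intensities of finite variance. We let the range of object sizes grow, and observe a window that lies within this range and shows many objects. Its wavelet coefficients, multiplied by the logarithm of the size ratio, converge jointly to those of a Cauchy white noise. The scale and skewness of the noise are explicit functions of the depth and intensity of the nearest object covering the window. The limit does not depend on object shape and is never Laplace. For black and white objects, a normalized Haar coefficient at the geometric middle of the size range has limiting density $\pi^{-2}\log(1+\pi^2/4x^2)$. For windows in the interior of the logarithmic size range we also find the tail probabilities, the distribution of the number of visible objects, and the joint law of features at separated positions or scales. In this limit the absolute depth of the covering object can be recovered from a single patch.
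\end{abstract}

\section{Introduction}

A localized filter applied to a natural image usually responds weakly, and occasionally responds very strongly. One of the simplest scene models with this property is Matheron's dead leaves model \cite{Matheron}, in which independent opaque objects hide one another. With power-law object sizes it accounts for the scaling of image correlations \cite{Ruderman}. With the scale-invariant size density $r^{-3}$, its simulated wavelet histograms closely resemble natural ones \cite{Lee}.

Pitkow \cite{Pitkow} solved this model at any finite set of pixels by conditioning on the topmost object. The solution is practical for about a dozen pixels, and a recent implementation has a similar limit \cite{Mahncke}. To treat densely sampled wavelets, he wrote the total intensity in a patch as a sum over visible objects, each weighted by its visible area. The number of terms is random and the areas follow a power law, so he appealed to a limit theorem for geometric random sums to explain Laplace tails. He noted that the number of visible objects is not actually geometric, but expected a similar conclusion to hold. This leaves a definite question. \emph{When many objects are visible, how is their number distributed, and what does the sum converge to?}

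Existing limit theorems do not answer it. The inverse-cube law requires a smallest and a largest size, and removing either cutoff makes the image degenerate to white noise or a single color \cite{Lee}. Gousseau and Roueff \cite{GR} obtained nondegenerate small-scale limits by taking size exponents below 3. Penrose \cite{Penrose} proved gaussian limits in large windows for fixed ensembles of leaves. Mumford and Gidas \cite{MG} achieved exact scale invariance by adding objects together, without occlusion.

Two other lines of work are closer in method. Stable limits with index strictly between 1 and 2 are known for sums of random grains \cite{Kaj}. They have been extended to unions of grains by showing that the first-order, additive term dominates \cite{Surgailis,BDS}, and we use that general idea too. Those theorems assume a finite mean grain area, which fails for the untruncated inverse-cube law. Stable fluctuations of index 1, with a logarithmic normalization like ours, were found by Schweinsberg \cite{Schweinsberg} and Bertoin \cite{Bertoin} for the giant percolation cluster on trees of logarithmic height.

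Here we show that the scale-invariant model has a nondegenerate limit once its contrast is amplified by the logarithm of the size ratio. We first prove that small objects act as a nearly uniform veil, so that occlusion can be replaced by a weighted sum with a controlled error. From this we obtain the joint limiting distribution of any finite set of wavelet coefficients in a window. It is a mixture of Cauchy laws, even when the number of visible objects is asymptotically exponential, as the random-sum argument requires. We then describe the tails and the dependence between different positions and scales. Finally we show that the veil carries information about absolute depth. Proofs are given in the Methods.

\section{Results}

\subsection{Replacing occlusion by a sum}
\label{model}

An object has a depth $t>0$, an intensity $J$, and a region $L=c+rK$ with position $c$, size $r$ and shape $K$. We assume throughout that $\E J=0$ and $\E J^2=1$. The shape $K$ is a nonempty random compact subset of the unit disc, with mean area $\kappa=\E|K|>0$. Its boundary is regular in the sense that
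\begin{equation}
\E\,\big|\{x:\operatorname{dist}(x,\partial K)\le\eta\}\big|\le C\eta\qquad(0<\eta\le1).
\label{regular}
\end{equation}
Every ensemble of convex shapes satisfies this condition, including the ellipses of \cite{Pitkow}. Set
\[
\mu(dL)=\kappa^{-1}\,dc\;r^{-3}dr\;P(dK),\qquad \Lambda=\log(r_+/r_-).
\]
The objects form a Poisson process with intensity measure $\Lambda^{-1}dt\,\mu(dL)\,P(dJ)$, restricted to $r_-\le r\le r_+$. The \emph{rate} of a class of objects is their expected number per unit depth. With our normalization, the objects covering any given point have rate 1. The image $I(x)$ is the intensity of the nearest object covering $x$.

We observe a closed disc $W$, the window, with center $x_0$ and radius $u$. A \emph{wavelet} is any bounded measurable function $\psi$ supported in the unit disc with $\int\psi=0$. Its coefficient, and its overlap with a region $L$, are
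\[
f=f(\psi)=\int I(x_0+uz)\,\psi(z)\,dz,\qquad
\psi(L)=\int \one\{x_0+uz\in L\}\,\psi(z)\,dz .
\]

We call the nearest object that contains all of $W$ the \emph{backdrop}, and denote its depth and intensity by $T$ and $J_0$. Objects that meet $W$ without containing it are \emph{foreground} objects. Let $p$ be the rate of objects containing $W$. Then $T$ is exponential with rate $p$, and foreground objects cover each point of $W$ at rate $q=1-p$. Given the backdrop, the mean intensity at any point of $W$ is
\[
M=J_0e^{-qT}.
\]
If $p=0$ we put $T=\infty$ and $M=0$.

\begin{theorem}
\label{additive}
For a wavelet $\psi$, define the sum over foreground objects
\begin{equation}
g=\sum_{i:\,t_i<T}\big(J_ie^{-qt_i}-M\big)\,\psi(L_i).
\label{sum}
\end{equation}
There are constants $C$ and $\Lambda_0$, depending only on the shape ensemble, such that for every window and all cutoffs with $\Lambda\ge\Lambda_0$,
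\[
\E\,|f-g|\le C\,\|\psi\|_\infty\left(\frac{\log\Lambda}{\Lambda}\right)^{2}.
\]
\end{theorem}

Each object enters Equation \ref{sum} with its whole region, as if it were transparent. Occlusion appears only through the attenuation $e^{-qt}$, the offset $M$, and the stopping depth $T$. We will see that $f$ typically has size $1/\Lambda$, so the error is of smaller order than the feature.

\subsection{Feature distributions}

We now let the size range grow, keeping the wavelets and the distributions of $J$ and $K$ fixed. We assume that
\begin{equation}
\Lambda\to\infty,\qquad r_-\le u\le r_+,\qquad
\frac{\log(u/r_-)}{\Lambda}\to s\in[0,1],\qquad
\frac{u^2}{\Lambda r_-^2}\to\infty .
\label{regime}
\end{equation}
The number $s$ locates the window within the logarithmic range of sizes. The last condition says that the window shows many objects, and it is automatic when $s>0$.

Let $T_*$ be exponential with rate $1-s$ and independent of $J_0$. Define
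\begin{equation}
M_*=J_0e^{-sT_*},\qquad
\sigma=\frac{\pi}{4}\int_0^{T_*}\E_J\big|Je^{-st}-M_*\big|\,dt ,
\label{sigma}
\end{equation}
where $\E_J$ averages over an independent intensity $J$. When $s=1$ we take $T_*=\infty$ and $M_*=T_*M_*=0$.

\begin{theorem}
\label{cauchy}
Under (\ref{regime}), for any wavelets $\psi_1,\dots,\psi_n$,
\[
\big(T,J_0,\Lambda f(\psi_1),\dots,\Lambda f(\psi_n)\big)\longrightarrow
\big(T_*,J_0,X(\psi_1),\dots,X(\psi_n)\big)
\]
in distribution, where $X$ is linear in $\psi$ and
\begin{equation}
\E\big[e^{iX(\psi)}\,\big|\,T_*,J_0\big]
=\exp\Big(-\sigma\int|\psi|+\frac i2\,T_*M_*\int\psi\log|\psi|\Big).
\label{limit}
\end{equation}
\end{theorem}

Given the backdrop, $X$ is a Cauchy white noise, that is, a possibly skewed stable noise of index 1. It does not depend on the shape ensemble. Both integrals in Equation \ref{limit} are unchanged by translations and by the dilations $\psi\mapsto a^{-2}\psi(\cdot/a)$, so the limit is exactly stationary and scale invariant.

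\subsubsection{Marginal distributions}

Given the backdrop, a single coefficient has a Cauchy distribution with scale $\sigma\int|\psi|$. For a Haar wavelet it is centered at zero, because $\int\psi\log|\psi|=0$. Since $\sigma>0$, every nonzero wavelet has $\E|X(\psi)|=\infty$. By the convergence of types theorem, no other centering or scaling of $f$ can produce a Laplace limit under (\ref{regime}).

The mixture is especially simple for black and white objects, $J=\pm1$. For $t<T_*$ we have $|M_*|\le e^{-st}$, so the expectation in Equation \ref{sigma} equals $e^{-st}$ and
\begin{equation}
\sigma=\frac\pi4\int_0^{T_*}e^{-st}\,dt .
\label{binary}
\end{equation}
Take a Haar wavelet with $\int|\psi|=1$. At $s=1$ the limit is Cauchy with scale $\pi/4$. At $s=0$ its characteristic function is $(1+\pi|\theta|/4)^{-1}$, the Linnik law of index 1 \cite{Kotz}. At $s=\frac12$, which includes $u=\sqrt{r_-r_+}$, the variable $e^{-sT_*}$ is uniform on $(0,1)$. Then $\sigma$ is uniform on $(0,\pi/2)$, and the limiting distribution has density
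\begin{equation}
\frac2\pi\int_0^{\pi/2}\frac{\sigma\,d\sigma}{\pi(\sigma^2+x^2)}
=\frac1{\pi^2}\log\Big(1+\frac{\pi^2}{4x^2}\Big).
\label{density}
\end{equation}
This density has a logarithmic peak at zero and inverse-square tails.

Theorem \ref{cauchy} describes amplitudes of order $1/\Lambda$. The next result describes the larger ones.

\begin{theorem}
\label{tails}
Assume (\ref{regime}) with $s<1$, and let $\psi$ be a nonzero wavelet.

(a) If $x\to0$ and $\Lambda x\to\infty$, then, with $J$ independent of $M_*$,
\[
\Prob(f>x)\sim\frac{\E|J-M_*|\,\int|\psi|}{4\Lambda x}.
\]

(b) Define a measure on $\mathbb R\setminus\{0\}$, using $\mu$ without size cutoffs, by
\[
\nu(A)=\E\int_0^{T_*}\!dt\int\mu(dL)\;\one\big\{(Je^{-st}-M_*)\,\psi(L)\in A\big\}.
\]
Then $\Lambda\,\Prob(f>x)\to\nu\big((x,\infty)\big)$ for each fixed $x>0$ with $\nu(\{x\})=0$.
\end{theorem}

The power law therefore holds throughout the range $1/\Lambda\ll x\ll1$. Object shape enters only at amplitudes of order one, through the overlap of a single object with the wavelet.

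\subsubsection{The number of visible objects}

We can now examine both ingredients of the random-sum argument. Let $N$ be the number of objects visible somewhere in $W$.

\begin{proposition}
\label{count}
Assume (\ref{regime}) with $s<1$, and let $n_0=\pi u^2/(2\kappa\Lambda r_-^2)$. Then
\[
\frac{N}{n_0}-\int_0^Te^{-st}\,dt\longrightarrow0\quad\text{in probability.}
\]
\end{proposition}

For $0<s<1$, it follows that $sN/n_0$ converges to $1-e^{-sT_*}$, which has the Beta$(1,\frac{1-s}{s})$ distribution. At $s=0$ the limit of $N/n_0$ is exponential, just as for a geometric number of terms. Even then the sum is not Laplace. A geometric sum has a Laplace limit when its terms are attracted to a gaussian \cite{Kotz}, which for power laws requires a \emph{tail probability} with exponent at least 2. Scale invariance gives the \emph{density} of object areas the exponent 2, so their tail exponent is only 1.

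Occlusion can produce a Laplace law if the intermediate sizes are removed.

\begin{proposition}
\label{laplace}
Let $u=1$ and $J=\pm1$. Replace the object ensemble by discs of radius $\varepsilon$ that cover each point at rate $q$, together with objects that cover the whole plane at rate $1-q$. If $q\to0$ and $q/\varepsilon^2\to\infty$, then $f/(\varepsilon\sqrt q)$ converges to the Laplace law with characteristic function $(1+\pi\theta^2\int\psi^2)^{-1}$.
\end{proposition}

\subsubsection{Joint distributions within a window}

Both integrals in Equation \ref{limit} add over disjoint supports. Wavelets that do not overlap are thus independent in the limit, given the backdrop. For $s<1$ their amplitudes are still coupled through the random scale $\sigma$. This dependence is distinct from the shared-edge mechanism for `bowtie' distributions in \cite{Pitkow}, since it requires no object boundary to cross both wavelets.

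Overlapping wavelets follow from linearity. For example, take horizontal and vertical Haar wavelets on the same square. Their sum and difference have disjoint supports, so $f_1+f_2$ and $f_1-f_2$ become conditionally independent Cauchy variables after scaling.

Pitkow remarked that dead leaves images, unlike natural ones, do not become gaussian when divided by a local standard deviation. Theorem \ref{cauchy} gives a precise counterpart. Take $n$ disjoint, congruent Haar wavelets and divide one coefficient by the root mean square of all $n$. The scale $\sigma$ cancels, and the limit is the same ratio formed from independent Cauchy variables. As $n$ grows this ratio tends to zero in probability, because the mean square diverges.

\subsection{Shared causes across positions and scales}

Consider windows $W_1,\dots,W_n$ with centers $x_k$, radii $u_k$, and coefficients $f_k$ for fixed wavelets $\psi_k$. Let their backdrops have depths $T_k$ and intensities $J_{0,k}$. Put $d_{jk}=|x_j-x_k|+u_j+u_k$, and suppose that as $\Lambda\to\infty$,
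\begin{equation}
\min\Big\{1,\frac{\log(d_{jk}/r_-)}{\Lambda}\Big\}\to s_{jk},\qquad 0<s_{kk}<1 .
\label{levels}
\end{equation}
These limits satisfy $s_{jk}\ge s_{kk}$ and $s_{jl}\le\max(s_{jk},s_{kl})$. They therefore define a tree: assign window $k$ a copy of the interval $[s_{kk},1]$, called its \emph{path}, and merge paths $j$ and $k$ at all heights from $s_{jk}$ upward. Place Poisson marks $(t,J)$ on this tree, with intensity measure $dt\,P(dJ)$ per unit length.

\begin{theorem}
\label{tree}
Assume (\ref{levels}), and suppose that any two windows either are disjoint or have a ratio of radii tending to $0$ or $\infty$. Then the triples $(T_k,J_{0,k},\Lambda f_k)$ converge jointly in distribution. The limiting backdrop of window $k$ is the mark of least depth on path $k$. Given the marks, the limiting coefficients are independent, and the $k$th obeys Equations \ref{sigma} and \ref{limit} with its own backdrop and $s=s_{kk}$.
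\end{theorem}

Hidden scale variables arranged on a tree are a standard statistical model for wavelet coefficients \cite{WSW}. Here such a model follows from occlusion, and its hidden state is the backdrop. As we move down a branch to finer scales, a backdrop at depth $T$ is replaced at rate $T$ per unit length. Its replacement has depth uniform on $(0,T)$ and an independent intensity.

\subsection{Depth from a single patch}

The image records no depths, and object size is independent of depth. Nevertheless, in the limit the mean and contrast of a patch determine how far away its backdrop is.

Let $\bar I$ be the average intensity in $W$. Take $n$ Haar wavelets with disjoint supports and $\int|\psi_j|=1$, and let $\hat\sigma$ be the median of the values $\Lambda|f(\psi_j)|$. Define $\hat T$ and $\hat J_0$ by
\begin{equation}
\frac\pi4\int_0^{\hat T}\E_J\big|Je^{-st}-\bar I\big|\,dt=\hat\sigma,\qquad \hat J_0=\bar I\,e^{s\hat T},
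\label{estimator}
\end{equation}
with $\hat T=0$ if there is no solution. These estimates use only the patch, $\Lambda$, $s$, and the distribution of $J$.

\begin{corollary}
\label{depth}
Assume (\ref{regime}) with $s<1$. For every $\eta>0$,
\[
\lim_{n\to\infty}\ \limsup_{\Lambda\to\infty}\ \Prob\big(|\hat T-T|+|\hat J_0-J_0|>\eta\big)=0 .
\]
\end{corollary}

\section{Discussion}

We have found the limit of the sum over visible objects in the scale-invariant dead leaves model. Different object sizes play different parts in it. Objects much larger than the window supply the backdrop. The many very small objects attenuate whatever lies behind them. Objects with size near $u/\sqrt\Lambda$ produce the typical Cauchy fluctuations. Objects comparable to the window have rate of order $1/\Lambda$ and produce the rare large responses.

The attenuation resembles aerial perspective, in which haze draws distant surfaces toward a common intensity. Here the haze consists of the model's own small objects. Corollary \ref{depth} shows that this cue can order two surfaces in depth even when they share no boundary.

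\subsection{Finite size ranges}

The small parameter in our results is $1/\Lambda$, which decreases slowly with the size ratio. The figures in \cite{Pitkow} use $r_+/r_-=100$, so that $\Lambda\approx4.6$. We do not claim that Equation \ref{density} is accurate there. Our results show that the nearly straight logarithmic tails seen in those simulations do not come from a Laplace limit under (\ref{regime}).

One possible explanation is a crossover. With gaussian intensities, $f$ is gaussian given the geometry, with variance at most $(\int|\psi|)^2$. Its extreme tails therefore decay at least as fast as a gaussian, whereas Theorem \ref{tails} gives a power law at smaller amplitudes. A log-probability curve passing from one behavior to the other may look straight over a limited range. This is an interpretation, and we have not proved it.

\subsection{Beyond uniform objects}

We have treated objects without texture. The typical feature caused by occlusion has size only $1/\Lambda$, so even a weak texture could change the center of the distribution. It would be interesting to find which textures turn the conditionally Cauchy statistics derived here into the approximately conditionally gaussian statistics of natural images.

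\section{Methods}

The measure $\mu$ is invariant under translations and dilations. For a single window we may therefore take $W$ to be the unit disc. By linearity we assume $|\psi|\le1$. The letter $C$ denotes constants that do not depend on the cutoffs, and $\Lambda$ is taken to be large.

We use standard properties of Poisson processes \cite{LP}. We also use the following bounds \cite[Section II.3]{IW}. If $\widetilde\Pi$ is a Poisson measure minus its intensity measure $\Gamma$, and $H$ is predictable with depth playing the role of time, then
\begin{equation}
\E\Big|\int H\,d\widetilde\Pi\Big|\le2\,\E\int|H|\,d\Gamma,\qquad
\E\Big(\int H\,d\widetilde\Pi\Big)^2=\E\int H^2\,d\Gamma,
\label{isometry}
\end{equation}
whenever the respective right-hand side is finite.

\subsection{Geometry of the foreground}

A foreground object with $r\le1$ has $|c|\le2$. If $r>1$, its boundary meets $W$, because $W$ is connected. The point $-c/r$ then lies within $1/r$ of $\partial K$, and by (\ref{regular}) such positions $c$ have mean area at most $Cr$. Hence
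\begin{equation}
\mu\{\text{foreground regions with size in }dr\}\le C(1+r)\,r^{-3}dr .
\label{geometry}
\end{equation}
Write $\rho=\min(r,1)$, so that $|L\cap W|\le\pi\rho^2$. Integrating over foreground regions gives, for $0<\delta\le1$,
\begin{equation}
\int_{r>\delta}d\mu\le \frac{C}{\delta^{2}},\qquad
\int_{r>\delta}\rho^2\,d\mu\le C\log\frac e\delta,\qquad
\int_{r\le\delta}\rho^4\,d\mu\le C\delta^2,\qquad
\int\rho^4\,d\mu\le C.
\label{moments}
\end{equation}

Objects with sizes in $[a,b]\subset[r_-,r_+]$ cover a point at rate $\log(b/a)/\Lambda$. Objects with $r<1$ cannot contain $W$, and foreground objects with $r\ge1$ have rate at most $C/\Lambda$. So if $r_-\le1\le r_+$,
\begin{equation}
q=\frac{\log(1/r_-)}{\Lambda}+O(1/\Lambda),\qquad p=\frac{\log r_+}{\Lambda}+O(1/\Lambda).
\label{rates}
\end{equation}
In particular $q\to s$ under (\ref{regime}). Let $q'$ be the rate at which objects with $r\le\Lambda^{-3}$ cover a point. The same observations give, for arbitrary cutoffs,
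\begin{equation}
0\le q-q'\le C\,\frac{\log\Lambda}{\Lambda}.
\label{qprime}
\end{equation}

Let $U_t$ be the part of $W$ not covered by foreground objects of depth less than $t$. It is independent of $(T,J_0)$, and each point of $W$ belongs to it with probability $e^{-qt}$. The next lemma says that $U_t$ is spread almost uniformly.

\begin{lemma}
\label{veil}
Let $\Lambda^{-2}\le\rho\le1$. Suppose that $|\chi|\le1$, and that $\chi$ vanishes outside a subset of $W$ of area at most $\pi\rho^2$. Then
\[
\E\,\Big|\int_{U_t}\chi-e^{-qt}\int\chi\Big|\le C\rho^2\,\frac{\log\Lambda}{\Lambda}\,(1+t)\,e^{-q't/2}.
\]
\end{lemma}

\begin{proof}
Define $U'_t\supset U_t$ using only objects with $r\le\Lambda^{-3}$. Replacing $U_t$ by $U'_t$ and $q$ by $q'$ changes the left side by at most
\[
2\pi\rho^2\big(e^{-q't}-e^{-qt}\big)\le2\pi\rho^2(q-q')\,t\,e^{-q't},
\]
which has the required size by (\ref{qprime}). The events $x\in U'_t$ and $y\in U'_t$ are independent when $|x-y|>2\Lambda^{-3}$. Otherwise their covariance has absolute value at most $e^{-q't}$. Thus $\int_{U'_t}\chi$ has mean $e^{-q't}\int\chi$ and variance at most $4\pi^2\rho^2\Lambda^{-6}e^{-q't}$. Since $\rho\ge\Lambda^{-2}$, its standard deviation is at most $2\pi\rho^2\Lambda^{-1}e^{-q't/2}$.
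\end{proof}

\subsection{Revealing objects in order of depth}

We prove Theorem \ref{additive} with a continuous-depth version of the conditioning on the top object used in \cite{Ruderman,Pitkow}. Condition on $(T,J_0)$, and let $\widetilde\Pi$ be the compensated Poisson measure of the foreground objects. Define
\[
m(t)=J_0e^{-q(T-t)}\qquad(0\le t\le T),
\]
with $m=0$ if $T=\infty$. This is the mean intensity at a point that is still uncovered at depth $t$.

Fix $x\in W$. Let $\tau$ and $J_\tau$ be the depth and intensity of the first foreground object covering $x$. Since $m'=qm$ and $m(0)=M$, checking the cases $\tau<T$ and $\tau\ge T$ gives
\[
I(x)-M=\big(J_\tau-m(\tau)\big)\one\{\tau<T\}+q\int_0^{\min(\tau,T)}m(t)\,dt .
\]
The first term is the sum of $(J-m(t))\one\{x\in L\cap U_t\}$ over foreground objects with $t<T$. Because $\E J=0$, the second term is minus the compensator of that sum. Integrating against any bounded $\psi$ on $W$ yields the exact identity
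\begin{equation}
\int I\psi-M\int\psi=\int_{t<T}\big(J-m(t)\big)\,\psi(L\cap U_t)\,d\widetilde\Pi .
\label{identity}
\end{equation}

For a wavelet, the left side is $f$. Next observe that $(J-m(t))e^{-qt}=Je^{-qt}-M$. The sum $g$ has zero compensator, because for each $r$ and $K$,
\begin{equation}
\int\psi(c+rK)\,dc=r^2|K|\int\psi=0,
\label{centered}
\end{equation}
and $\psi(L)$ vanishes unless $L$ is a foreground region. Therefore
\begin{equation}
f-g=\int_{t<T}\big(J-m(t)\big)\,Z(t,L)\,d\widetilde\Pi,\qquad
Z(t,L)=\psi(L\cap U_t)-e^{-qt}\psi(L).
\label{remainder}
\end{equation}
The process $Z$ is predictable and independent of $(T,J_0)$. Also $\E_J(J-m(t))^2\le1+J_0^2$ and $\Prob(T>t)=e^{-pt}$. We split the integral at $r=\Lambda^{-2}$.

For $r\le\Lambda^{-2}$, the Cauchy--Schwarz inequality gives
\begin{equation}
\E Z(t,L)^2\le|L\cap W|^2\,e^{-qt}(1-e^{-qt}).
\label{crude}
\end{equation}
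By (\ref{isometry}), (\ref{moments}) and $p+q=1$, this part has second moment at most
\[
\frac C\Lambda\int_0^\infty e^{-t}\,dt\int_{r\le\Lambda^{-2}}\rho^4\,d\mu\le C\Lambda^{-5}.
\]

For $r>\Lambda^{-2}$, apply Lemma \ref{veil} with $\chi=\psi\one_L$. By (\ref{isometry}), this part has mean absolute value at most
\[
\frac C\Lambda\cdot\frac{\log\Lambda}{\Lambda}\int_0^\infty(1+t)\,e^{-(p+q'/2)t}\,dt\int_{r>\Lambda^{-2}}\rho^2\,d\mu .
\]
For large $\Lambda$, (\ref{qprime}) gives $p+q'/2\ge1/4$. The last integral is at most $C\log\Lambda$ by (\ref{moments}). Adding the two parts proves Theorem \ref{additive}. \qed

\subsection{The Cauchy limit}
\label{cauchyproof}

Given the backdrop, $g$ is a Poisson sum, so
\begin{equation}
\E\big[e^{i\theta g}\,\big|\,T,J_0\big]
=\exp\Big(\frac1\Lambda\int_0^T\E_J\,\Psi\big(\theta(Je^{-qt}-M)\big)\,dt\Big),
\label{master}
\end{equation}
where
\[
\Psi(y)=\int_{r_-}^{r_+}h(y,r)\,r^{-3}dr,\qquad
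h(y,r)=\kappa^{-1}\,\E\int\big(e^{iy\psi(c+rK)}-1\big)\,dc .
\]

\begin{lemma}
\label{exponent}
For all cutoffs, $|\Psi(y)|\le C|y|$. If $\lambda\to\infty$, $\lambda r_-^2\to0$, $r_+\ge1$ and $y_\lambda\to y$, then
\[
\frac{\Psi(\lambda y_\lambda)}{\lambda}\longrightarrow
\Psi_*(y)=-\frac\pi4|y|\int|\psi|-\frac i2\,y\int\psi\log|\psi| .
\]
\end{lemma}

\begin{proof}
By (\ref{centered}), we may subtract $iy\psi(c+rK)$ from the integrand of $h$ without changing its value. Using both forms of the integrand together with (\ref{geometry}) gives
\begin{equation}
|h(y,r)|\le C(1+r)\min(1,y^2\rho^4).
\label{hbound}
\end{equation}
Sizes $r\le1$ thus contribute at most $C\int_0^\infty\min(1,y^2r^4)r^{-3}dr\le C|y|$ to $|\Psi(y)|$. Sizes $r>1$ contribute at most $C\min(1,y^2)$. This proves the bound, and shows that sizes $r>1$ can be ignored in the limit.

For $r\le1$, substitute $r=w/\sqrt\lambda$ to obtain
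\[
\int_{r_-\sqrt\lambda}^{\sqrt\lambda}h\big(\lambda y_\lambda,w/\sqrt\lambda\big)\,w^{-3}dw .
\]
By (\ref{hbound}), the integrand is dominated by a constant times $\min(1,w^4)w^{-3}$. For fixed $w$, continuity of translation in $L^1$ gives
\[
\lambda\,\psi(c+rK)=w^2\int_K\psi(c+rz)\,dz\longrightarrow w^2|K|\,\psi(c)
\]
in $L^1(dc)$, uniformly in $K$. Put $G(a)=\int(e^{iay\psi(c)}-1)\,dc$. Dominated convergence and the substitution $a=w^2|K|$ give the limit
\[
\kappa^{-1}\,\E\int_0^\infty G(w^2|K|)\,w^{-3}dw=\frac12\int_0^\infty G(a)\,a^{-2}da .
\]
The shape ensemble has now cancelled. Finally we use the classical integral \cite[Lemma 14.11]{Sato}
\[
\int_0^\infty\big(e^{iaz}-1-iaz\one\{a\le1\}\big)\frac{da}{a^2}=-\frac\pi2|z|-iz\log|z|+ic_0z,
\]
where $c_0$ is a real constant. Take $z=y\psi(c)$ and integrate over $c$. All terms linear in $\psi$ vanish, leaving $\Psi_*(y)$.
\end{proof}

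To prove Theorem \ref{cauchy}, write $T=\xi/p$ and $T_*=\xi/(1-s)$ with the same standard exponential variable $\xi$. Fix $(\xi,J_0)$ and set $\theta=\Lambda$ in Equation \ref{master}. By Lemma \ref{exponent},
\[
\Lambda^{-1}\big|\Psi\big(\Lambda(Je^{-qt}-M)\big)\big|\le C\big(|J|+|J_0|\big)e^{-qt}\qquad(t<T).
\]
If $s<1$ then $T$ stays bounded, and if $s=1$ then eventually $q\ge1/2$. In either case dominated convergence applies, and the exponent in Equation \ref{master} tends to
\[
\int_0^{T_*}\E_J\,\Psi_*\big(Je^{-st}-M_*\big)\,dt
=-\sigma\int|\psi|+\frac i2\,T_*M_*\int\psi\log|\psi| .
\]
Theorem \ref{additive} gives $\Lambda\,\E|f-g|\to0$. Hence the conditional characteristic function of $\Lambda f$ given $(T,J_0)$ converges in $L^1$ to Equation \ref{limit}. Apply this to $\psi=\sum_j\theta_j\psi_j$. The limit is continuous in $(\theta_1,\dots,\theta_n)$, so L\'evy's continuity theorem gives the joint convergence. \qed

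\subsection{Tail probabilities}

To prove Theorem \ref{tails}, take $\lambda=1/x$ in case (a) and $\lambda=1$ in case (b). In both cases $\lambda/\Lambda\to0$ and $\lambda r_-^2\to0$. Fix $\theta$, and let $Y$ be the exponent in Equation \ref{master} at frequency $\lambda\theta$. Then
\[
\operatorname{Re}Y\le0,\qquad |Y|\le C|\theta|\,\frac\lambda\Lambda\,(1+|J_0|)\,T .
\]
Since $s<1$, the moments of $T$ stay bounded. Using $|e^Y-1-Y|\le|Y|^2/2$ and Theorem \ref{additive}, we find
\begin{equation}
\frac\Lambda\lambda\big(\E e^{i\theta\lambda f}-1\big)
=\E\int_0^T\frac{\Psi\big(\lambda\theta(Je^{-qt}-M)\big)}{\lambda}\,dt
+O\Big(\frac\lambda\Lambda\Big)+O\Big(\frac{\log^2\Lambda}{\Lambda}\Big).
\label{levy}
\end{equation}
The left side is the characteristic exponent of a compound Poisson law, whose L\'evy measure is $(\Lambda/\lambda)\Prob(\lambda f\in\cdot)$ away from zero. When infinitely divisible laws converge weakly, their L\'evy measures converge against every bounded continuous function that vanishes near zero \cite[Theorem 8.7]{Sato}. It is therefore enough to identify the limit of the right side.

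In case (a), Lemma \ref{exponent} and dominated convergence give the limit $-|\theta|\,\E\sigma\int|\psi|$. The imaginary part vanishes because $\E[T_*M_*]=0$. A Cauchy law of scale $b$ has L\'evy measure $(b/\pi)y^{-2}dy$, so
\[
\Lambda x\,\Prob(f>x)\longrightarrow\frac{\E\sigma}{\pi}\int|\psi| .
\]
Given $T_*>t$, the variable $e^{st}M_*$ has the unconditional distribution of $M_*$. Consequently
\[
\E\sigma=\frac\pi4\,\E|J-M_*|\int_0^\infty e^{-(1-s)t}e^{-st}\,dt=\frac\pi4\,\E|J-M_*|,
\]
which proves (a).

In case (b), we have $r_-\to0$ and $r_+\to\infty$. By (\ref{centered}), (\ref{hbound}) and dominated convergence, the right side of Equation \ref{levy} tends to $\int(e^{i\theta y}-1-i\theta y)\,\nu(dy)$. By (\ref{moments}), $\int y^2\,\nu(dy)<\infty$. This is a characteristic exponent with L\'evy measure $\nu$, which proves (b). \qed

\subsection{Counting objects}

To prove Proposition \ref{count}, note that $T$ is tight when $s<1$. We may therefore condition on $T$ and suppose that it is at most a fixed constant. Fix $R>1$. By (\ref{moments}), foreground objects with $r>Rr_-$ have rate at most $Cn_0/R^2$. Smaller objects with $c$ within $Rr_-$ of $\partial W$ have rate $o(n_0)$. Call the remaining foreground objects \emph{interior}. Their positions lie in the disc $W'$ of radius $1-Rr_-$.

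An interior object with depth $t<T$ lies inside the disc of radius $Rr_-$ about $c$. It is visible exactly when $c\in U_t$, unless some nearer object meets this disc without containing it. Applying the first bound in (\ref{moments}) to this smaller disc, after dilation, shows that such objects have rate at most $CR^2/\Lambda$. By the Mecke formula, the expected number of exceptional interior objects is $o(n_0)$.

The number of interior objects with $t<T$ and $c\in U_t$ has compensator
\[
(1-R^{-2})\,n_0\int_0^T\frac{|U_t\cap W'|}{\pi}\,dt .
\]
By (\ref{isometry}), it differs from this compensator by $O(\sqrt{n_0})$ in $L^2$. Lemma \ref{veil}, with $\chi=\one_{W'}$, shows that the integral differs from $\int_0^Te^{-st}dt$ by $o(1)$ in $L^1$. Since $n_0\to\infty$, letting $\Lambda\to\infty$ and then $R\to\infty$ completes the proof. \qed

\subsection{An ensemble with two sizes}

Equations \ref{identity}--\ref{crude} do not use the size distribution, so they apply to the ensemble of Proposition \ref{laplace}. Its foreground discs have rate $O(q/\varepsilon^2)$, and (\ref{crude}) gives $\E Z^2\le\pi^2\varepsilon^4qt$. Hence
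\[
\E(f-g)^2=O(q^2\varepsilon^2)=o(q\varepsilon^2).
\]
Given $(T,J_0)$, the sum $g$ is a centered compound Poisson variable with jumps of size $O(\varepsilon^2)=o(\varepsilon\sqrt q)$. Since $\E_J(J-J_0)^2=2$, its variance is asymptotic to $2\pi q\varepsilon^2T\int\psi^2$. Thus $g/(\varepsilon\sqrt q)$ is conditionally gaussian in the limit, with characteristic function $\exp(-\pi\theta^2T\int\psi^2)$. Averaging over the limiting standard exponential law of $T$ proves the proposition. \qed

\subsection{Several windows}

We prove Theorem \ref{tree} by finding the joint law of the backdrops, and then separating the objects responsible for each coefficient.

For a nonempty set $S$ of windows, let $d=\max_{j,k\in S}d_{jk}$. Their union has diameter at least $d/2$. An object containing it has $r\ge d/4$ and covers a specified point, so the rate of such objects is at most $\max\{0,\log(4r_+/d)\}/\Lambda$. The union also lies in a disc of radius $d$. If $d\le r_+$, Equation \ref{rates} bounds the rate below by $\log(r_+/d)/\Lambda-C/\Lambda$. The rate therefore tends to $1-\max_{j,k\in S}s_{jk}$, which is the length shared by all the paths in $S$.

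By inclusion--exclusion, the rate of objects containing exactly the windows in $S$ tends to the length of the part of the tree lying on exactly those paths. The first objects of these finitely many types have independent exponential depths and independent intensities. Each backdrop is the nearest one among the types containing its window. This proves convergence of the backdrops to the stated marks.

Now fix $R>1$. Let $B$ be the class of objects containing at least one window. Let $A_k$ be the class of objects meeting $W_k$ with
\[
R^{-1}\le\sqrt\Lambda\;r/u_k\le R .
\]
The rate of $A_k$ is at most $CR^2$, and these classes are nearly disjoint:
\begin{itemize}
\item An object in $A_k\cap B$ covers one of the $n$ window centers. Such objects have rate at most $2n\log R/\Lambda$.
\item If $u_j/u_k$ tends to $0$ or $\infty$, then $A_j\cap A_k$ is eventually empty.
\item If $W_j$ and $W_k$ are disjoint, an object in $A_j\cap A_k$ has its position within $Ru_k/\sqrt\Lambda$ of $\partial W_k$. Such objects have rate at most $CR^3/\sqrt\Lambda$.
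\end{itemize}
Let $A'_k$ be $A_k$ with $B$ and all the other $A_j$ removed. Then $A_k\setminus A'_k$ has rate $o(1)$.

Let $g_k$ be the sum (\ref{sum}) for window $k$, and let $g_k^R$ retain only its terms from $A'_k$. The terms with $r<u_k/(R\sqrt\Lambda)$ have a centered sum by (\ref{centered}). By (\ref{moments}), its second moment is at most $C/(R\Lambda)^2$. All the other omitted foreground objects have total rate at most $CR^{-2}+o(1)$. Since $\E T_k$ stays bounded, the probability that any of them lies in front of $T_k$ has the same order. Together with Theorem \ref{additive}, this gives
\begin{equation}
\lim_{R\to\infty}\limsup_{\Lambda\to\infty}\Prob\big(\Lambda|f_k-g_k^R|>\eta\big)=0\qquad(\eta>0).
\label{truncation}
\end{equation}

The classes $B,A'_1,\dots,A'_n$ are disjoint and hence carry independent Poisson processes. The sum $g_k^R$ depends on the objects in $B$ only through $(T_k,J_{0,k})$. Therefore
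\[
\E\Big[\prod_ke^{i\theta_k\Lambda g_k^R}\,\Big|\,\text{objects in }B\Big]
=\prod_k\E\big[e^{i\theta_k\Lambda g_k^R}\,\big|\,T_k,J_{0,k}\big].
\]
By (\ref{truncation}), we may replace $g_k^R$ by $f_k$ on both sides, with an $L^1$ error that vanishes as $\Lambda\to\infty$ and then $R\to\infty$. The right side of Equation \ref{limit} is continuous in the backdrop. Section \ref{cauchyproof} therefore shows that each resulting factor differs by $o(1)$ in $L^1$ from that expression, evaluated at $(T_k,J_{0,k})$ and $\theta_k\psi_k$. Combining this with the convergence of the backdrops proves the theorem. \qed

\subsection{Recovering the backdrop}

Apply Equation \ref{identity} with $\psi=\one_W/\pi$. Since $\E\,\psi(L\cap U_t)^2\le\rho^4e^{-qt}$, the bounds (\ref{isometry}) and (\ref{moments}) give
\[
\E(\bar I-M)^2\le C/\Lambda .
\]
By Theorem \ref{cauchy}, for fixed $n$ the vector $(T,J_0,\bar I,\hat\sigma)$ converges in distribution to $(T_*,J_0,M_*,\sigma Q_n)$. Here $Q_n$ is the median absolute value of $n$ independent standard Cauchy variables, so $Q_n\to1$ in probability.

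The function
\[
(\tau,m)\mapsto\frac\pi4\int_0^\tau\E_J|Je^{-st}-m|\,dt
\]
is continuous. It is strictly increasing in $\tau$ because $J$ is not constant. As $0<T_*<\infty$, the first equation in (\ref{estimator}) has a unique solution whenever $(\bar I,\hat\sigma)$ is near $(M_*,\sigma)$, and this solution depends continuously on $(\bar I,\hat\sigma)$. At $(M_*,\sigma)$ it gives $\hat T=T_*$ and $\hat J_0=J_0$. This proves Corollary \ref{depth}. \qed

\end{document}
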